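# Moreau–Yosida regularization and scenario-independent superlinear convergence for a class of strongly convex multi-stage stochastic programs

Claude

*Autonomous unpublished manuscript*

**Abstract** We study the generalized Newton method for the Moreau–Yosida regularization of the Lagrangian dual of a $T$-stage stochastic convex program. The scenario costs are strongly convex with Lipschitz gradients, the remaining constraints act on one stage at a time, and the data come from a fixed semialgebraic or o-minimal family. For a sufficiently large regularization parameter, we prove global convergence at an R-superlinear rate that is the same for all finite scenario trees and all probabilities. Strict complementarity is not assumed. For piecewise linear-quadratic data with a bounded number of pieces, relative accuracy $\varepsilon$ is reached in $O(\ln(1/\varepsilon)/\ell_T(1/\varepsilon))$ iterations, where $\ell_T$ is the $T$-fold iterated logarithm. A decomposed variant achieves this bound for all the families above. In the worst case the bound cannot be improved, either for Newton's method or for any randomized method that makes a bounded number of local evaluations per scenario in each round.

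**Keywords** Lagrangian dual · Moreau–Yosida regularization · Multi-stage stochastic programming · Semismoothness · Oracle complexity

**Mathematics Subject Classification** 90C15 · 90C25 · 49M15 · 90C60

## 1 Introduction

This paper is concerned with the $T$-stage stochastic convex program, $T\ge2$,

$$
\begin{array}{ll}\min & \mathbb E\Big[f(x,\xi_T)+\sum_{t=1}^{T-1}r_t(y_t,\xi_t)\Big]\\[2pt] \text{s.t.}& x-y=0,\qquad x\in\mathcal L,\quad y\in\mathcal N.\end{array}\tag{1}
$$

The uncertainty is described by a *scenario model*. It consists of a finite set $\Omega$ of scenarios with positive probabilities, successively finer partitions $\mathcal G_1,\dots,\mathcal G_T$ of $\Omega$, and $\mathcal G_t$-measurable parameters $\xi_t$ with values in a set $\Xi\subseteq\mathbb R^p$. Here $\mathcal G_1=\{\Omega\}$, and $\mathcal G_T$ consists of singletons. The cells of the partitions are the nodes of the scenario tree.

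The space $\mathcal L$ contains all maps $x=(x_1,\dots,x_{T-1})$ from $\Omega$ to $\mathbb R^{n_1}\times\dots\times\mathbb R^{n_{T-1}}$. Its subspace $\mathcal N$ contains those whose $t$-th block is $\mathcal G_t$-measurable for every $t$. The function $f$ is the cost of a scenario after the last-stage decision has been minimized out. The function $r_t$ may take the value $+\infty$ and carries the constraints of stage $t$.

Relaxing the nonanticipativity constraint $x=y$ gives the Lagrangian-dual function

$$
\varphi(v)=\sup_{x\in\mathcal L,\,y\in\mathcal N}\mathbb E\Big[\langle v,x-y\rangle-f(x,\xi_T)-\sum_t r_t(y_t,\xi_t)\Big],\qquad v\in\mathcal L,\tag{2}
$$

whose evaluation separates into scenarios and nodes. As $\varphi$ is nonsmooth, one minimizes instead its Moreau–Yosida regularization

$$
\eta(v)=\min_{w\in\mathcal L}\Big\{\varphi(w)+\frac1{2c}\,\mathbb E|w-v|^2\Big\},\qquad c>0.\tag{3}
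$$

With $g=\nabla\eta$, the generalized Newton method [15, 17] reads

$$
v^{k+1}=v^k-V_k^{-1}g(v^k),\qquad V_k\in\partial_Bg(v^k).\tag{4}
$$

Motivated by Zhao's dual method for multi-stage programs [22], Meng et al. [13] and Meng [12] studied such regularizations for smooth convex programs. Under constraint qualifications and second-order conditions, Meng proved that $\eta$ is piecewise $C^2$ and that $g$ is semismooth and BD-regular. These properties give local superlinear convergence for each fixed program [9, 15]. They do not say how the neighborhood of convergence or the rate depends on the scenario model. Since decomposition is meant for very large trees, one would like to know whether any superlinear rate remains valid for all trees at once.

The known theory does not decide this. For two stages and a fixed distribution there is a finite-dimensional formulation, and results on Newton's method and on semismoothness of expectations apply to it [5, 16]. However, semismoothness has no uniform modulus. For $u\mapsto\max\{0,u-\xi\}$ with $\xi>0$, linearization at $u=2\xi$ predicts the value at $0$ with error $u/2$, however small $\xi$ is. In function spaces, semismooth Newton methods rely on an operator that improves integrability [10, 21]. The mesh-independence theorem of Hintermüller and Ulbrich [11] uses such an operator together with strict complementarity. Conditional expectations at intermediate stages have no such smoothing property. Recent globalized semismooth Newton methods [1, 2] have global sublinear or linear rates, but their superlinear phase is again asymptotic and specific to the problem.

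We answer the question for costs $f$ that are uniformly strongly convex and have uniformly Lipschitz gradients. Put $\ell_0(s)=s$ and $\ell_{j+1}(s)=\max\{1,\ln\ell_j(s)\}$ for $s\ge1$. The answer is expressed by the quantity

$$
\frac{\ell_1(1/\varepsilon)}{\ell_T(1/\varepsilon)}.\tag{5}
$$

First, if $f$ and the $r_t$ are definable in an o-minimal structure and $c$ exceeds a threshold independent of the scenario model, then (4) converges from every starting point, at an R-superlinear rate common to all scenario models. For piecewise linear-quadratic data with a bounded number of pieces, the number of iterations needed to reduce the error by the factor $\varepsilon$ is at most of order (5) (Theorem 1). Second, a variant that never evaluates $\eta$ achieves the order (5) for all definable data (Theorem 2). Third, there are piecewise quadratic examples on which (4), and every randomized method using a bounded number of local evaluations per scenario and round, need order (5) steps (Theorem 3). Thus the worst-case gain over linear convergence is a factor $\ln\ln(1/\varepsilon)$ for two stages, and each further stage replaces this factor by its logarithm. We know of no earlier superlinear rate that is uniform over scenario models, even for $T=2$.

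The upper bounds have two ingredients. The semismoothness errors of a definable family have a uniformly bounded sum over all dyadic scales. This is a quantitative form of the theorem of Bolte, Daniilidis and Lewis [3], and the idea of bounding such a sum comes from quantitative differentiation [4]. For a scalar recursion, summable contraction factors give rates of the form $(C/k)^{k/2}$, as in the analysis of quasi-Newton methods [20]. On a tree, different nodes can be slow at different times, and the second ingredient is a Gronwall lemma that controls their interaction. The lower bounds use nested hidden perturbations, in the tradition of Nemirovski and Yudin [14].

Section 2 fixes notation and states the results we quote. Section 3 proves the upper bounds, Sect. 4 proves the lower bounds, and Sect. 5 lists what remains open.

## 2 Preliminaries

The symbols $|\cdot|$ and $\langle\cdot,\cdot\rangle$ are Euclidean and are applied scenario by scenario. Inequalities between random variables hold in every scenario, and $\|x\|_\infty=\max_\omega|x(\omega)|$. Gradients on $\mathcal L$ refer to the inner product $\mathbb E\langle\cdot,\cdot\rangle$. We write $\mathbb E_t$ for conditional expectation given $\mathcal G_t$, so that $\mathbb E_T$ is the identity. The orthogonal projection onto $\mathcal N$ is $(Px)_t=\mathbb E_tx_t$.

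Let $S_j=\mathbb E_1+\dots+\mathbb E_j$. The identity $\mathbb E_s\mathbb E_t=\mathbb E_{\min\{s,t\}}$ and Jensen's inequality give

$$
S_jS_jU\le2T\,S_jU\quad(U\ge0),\qquad |Px|^2\le S_{T-1}|x|^2.\tag{6}
$$

For a Lipschitz map $F$, the set $\partial_BF(u)$ consists of the limits of Jacobians at points tending to $u$. Its convex hull $\partial F(u)$ is the Clarke Jacobian, which has a closed graph. By the mean value theorem [6, Sect. 2.6], if $\tau_i\downarrow0$ and $d_i\to d$, then every limit point of $(F(u+\tau_id_i)-F(u))/\tau_i$ belongs to $\partial F(u)d$.

The word *definable* refers to a fixed o-minimal structure on the real field. Semialgebraic sets and functions are the basic example. We use three facts.

- **(D1)** A definable family of nonempty sets has a definable selection [8].
- **(D2)** For a definable family of real functions on $(0,\infty)$ there is $J$ such that each member is $C^1$ and monotone on every component of the complement of some set of at most $J$ points [8].
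- **(D3)** If $F$ is definable and Lipschitz and $u(s)$ is a $C^1$ curve, then for almost every $s$ one has $\frac{d}{ds}F(u(s))=Au'(s)$ for all $A\in\partial F(u(s))$. This is [7, Theorem 5.8] applied to the components of $F$.

The following notion will replace a modulus of semismoothness.

**Definition 1** Let $\Lambda\ge1$. A nondecreasing function $\Theta:[0,\infty)\to[0,\infty)$ is a *$\Lambda$-modulus* if $\Theta(\tau)\le\tau$ for all $\tau$, and

$$
\sum_k\frac{\Theta(\tau_k)}{\tau_k}\le\Lambda
$$

for every finite or infinite sequence of positive numbers with $\tau_{k+1}\le\tau_k/4$.

## 3 Scenario-independent convergence of Newton's method

Assumption 1 is in force throughout this section. Assumptions 2 and 3 are alternatives.

**Assumption 1** For every $\xi\in\Xi$, the function $f(\cdot,\xi)$ is $\mu$-strongly convex with $L$-Lipschitz gradient, where $0<\mu\le L$. Each $r_t(\cdot,\xi)$ is closed, proper and convex.

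**Assumption 2** The functions $f,r_1,\dots,r_{T-1}$ are definable jointly in their two arguments.

**Assumption 3** For every $\xi\in\Xi$, the graph of $\nabla f(\cdot,\xi)$ and the graph of each $\partial r_t(\cdot,\xi)$ are unions of at most $N$ convex polyhedra.

All three hold for polyhedral stage constraints and strongly convex quadratic costs with the fully quadratic recourse of [18], when the sizes of the data and the curvature bounds are fixed. Hard constraints linking two of the first $T-1$ stages are not covered, although quadratic penalties for them are.

Dividing the objective by $L$ only rescales $v$ and $c$ in (4). We therefore take $L=1$ in this section, and we suppress $\xi$. Let $\pi_t=(I+\partial r_t)^{-1}$ and $\pi=(\pi_1,\dots,\pi_{T-1})$.

In terms of conjugates,

$$
\varphi(w)=\mathbb Ef^*(w)+\mathbb E\sum_tr_t^*(-\mathbb E_tw_t).
$$

The first term is differentiable and strongly convex. Hence $\eta$ is strongly convex, and every $V_k$ in (4) is nonsingular. The minimizer $w$ in (3) is characterized by $(v-w)/c\in\partial\varphi(w)$, that is, by the system

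$$
w=\nabla f(x),\qquad z=y-Pw,\qquad y=\pi(z),\qquad v=w+c(x-y),\tag{7}
$$

where $x\in\mathcal L$ and $y,z\in\mathcal N$. The two middle equations say that $-\mathbb E_tw_t\in\partial r_t(y_t)$. System (7) has a unique solution, whose components we denote by $x(v),y(v),z(v)$, and $g(v)=x(v)-y(v)$.

At the minimizer $v^*$ of $\eta$ we have $x(v^*)=y(v^*)=y^*$, where $y^*$ solves (1). Put $z^*=z(v^*)$ and

$$
\Delta(x,z)=|x-y^*|^2+|z-z^*|^2 .
$$

### 3.1 Pointwise estimates for one Newton step

In this subsection $C$ denotes constants depending only on $T$ and $\mu$.

**Lemma 1** *Let $0<\kappa\le1$, $e,s\in\mathcal N$ and $q,u\in\mathcal L$. Suppose that*

$$
\langle q,e\rangle\ge\kappa|e|^2,\qquad |q|\le|e|,\qquad \langle s_t,e_t\rangle\ge0\ \text{ for all }t,\qquad P(q+u)+s=0 .
$$

*Then $|e|^2\le T\kappa^{-2T}S_{T-1}|u|^2$.*

*Proof* For $i\ge t$ we have $\mathbb E_t\langle q_i+u_i,e_i\rangle=-\mathbb E_t\langle s_i,e_i\rangle\le0$. Write $e_{<t}$ and $e_{\ge t}$ for the corresponding groups of blocks. Since $e_{<t}$ is $\mathcal G_t$-measurable,

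$$
\kappa\,\mathbb E_t|e|^2\le\mathbb E_t\langle q_{<t},e_{<t}\rangle-\mathbb E_t\langle u_{\ge t},e_{\ge t}\rangle\le(\mathbb E_t|e|^2)^{1/2}\Big(|e_{<t}|+(\mathbb E_t|u|^2)^{1/2}\Big).
$$

Therefore

$$
|e_{<t+1}|\le(\mathbb E_t|e|^2)^{1/2}\le\kappa^{-1}\Big(|e_{<t}|+(\mathbb E_t|u|^2)^{1/2}\Big).
$$

Induction on $t$ gives $|e|\le\kappa^{-T}\sum_{t<T}(\mathbb E_t|u|^2)^{1/2}$. Now apply the Cauchy–Schwarz inequality. □

**Proposition 1** *For $c\ge1$ and $v,v'\in\mathcal L$,*

$$
|x(v)-x(v')|^2+|z(v)-z(v')|^2\le Cc^{-2}S_T|v-v'|^2 .
$$

*Proof* Let $R=(I+c^{-1}\nabla f)^{-1}$ and $G=\nabla f\circ R$. Both maps are $1$-Lipschitz. Since $a=R(a)+G(a)/c$, we have $|a-a'|\le2|R(a)-R(a')|$ and

$$
\langle G(a)-G(a'),a-a'\rangle\ge\mu|R(a)-R(a')|^2\ge\tfrac\mu4|a-a'|^2 .
$$

By (7), $x=R(y+v/c)$ and $w=G(y+v/c)$. Mark the solution for $v'$ by primes. Apply Lemma 1 with $\kappa=\mu/4$, $e=y-y'$, $s=-P(w-w')$ and

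$$
q=G(y+v/c)-G(y'+v/c),\qquad u=G(y'+v/c)-G(y'+v'/c).
$$

The condition $\langle s_t,e_t\rangle\ge0$ is the monotonicity of $\partial r_t$. We obtain $|y-y'|^2\le Cc^{-2}S_{T-1}|v-v'|^2$. Moreover,

$$
|w-w'|\le|x-x'|\le|y-y'|+|v-v'|/c,\qquad z-z'=y-y'-P(w-w').
$$

The assertion follows from (6). □

Let $(x,z)\in\mathcal L\times\mathcal N$. Choose $H\in\partial(\nabla f)(x)$ in each scenario and $D_t\in\partial\pi_t(z_t)$ at each node of stage $t$, and put $D=\operatorname{diag}(D_t)$. We call such $H,D$ *admissible*. They are symmetric, with $\mu I\preceq H\preceq I$ and $0\preceq D\preceq I$. Consider the linear system

$$
\hat y=\pi(z)+D(\hat z-z),\qquad \hat v=\nabla f(x)+H(\hat y-x),\qquad \hat z=\hat y-P\hat v\tag{8}
$$

for $\hat y,\hat z\in\mathcal N$ and $\hat v\in\mathcal L$. Its linearization errors are

$$
\alpha=\nabla f(x)-\nabla f(y^*)-H(x-y^*),\qquad \beta=\pi(z)-\pi(z^*)-D(z-z^*).\tag{9}
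$$

**Proposition 2** *System (8) has a unique solution, and*

$$
|\hat y-y^*|^2\le C\,S_{T-1}(|\alpha|^2+|\beta|^2),\qquad |\hat v-v^*|^2\le C\,S_T(|\alpha|^2+|\beta|^2).\tag{10}
$$

*Proof* Put $\zeta=\hat z-z^*$. Using (7) at $v^*$, we rewrite (8) as $\hat y-y^*=D\zeta+\beta$, $\hat v-v^*=H(\hat y-y^*)+\alpha$ and

$$
P\big(HD\zeta+\alpha+(H-I)\beta\big)+(I-D)\zeta=0 .
$$

Lemma 1 applies with $\kappa=\mu$, $e=D\zeta$, $s=(I-D)\zeta$ and $q=He$. It gives $|D\zeta|^2\le C\,S_{T-1}(|\alpha|^2+|\beta|^2)$. Since $\beta\in\mathcal N$, we have $|\beta|^2=\mathbb E_{T-1}|\beta|^2$, and (10) follows. For the homogeneous equation the same estimate gives $D\zeta=0$, and then $(I-D)\zeta=0$. The square system for $\zeta$ is therefore nonsingular. □

**Lemma 2** *Let $c\ge1$ and $V\in\partial_Bg(v)$. Then $v-V^{-1}g(v)$ is the component $\hat v$ of the solution of (8) at $(x(v),z(v))$, for some admissible $H,D$.*

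*Proof* Suppose first that $g$ is differentiable at $v$ with Jacobian $V$, and let $d=-V^{-1}g(v)$. By Proposition 1, the difference quotients of $x(\cdot)$ and $z(\cdot)$ in the direction $d$ converge along some sequence, to $\dot x$ and $\dot z$ say. Along a subsequence, those of $\nabla f(x(\cdot))$ and $\pi(z(\cdot))$ converge to $H\dot x$ and $D\dot z$ with admissible $H,D$. From (7) and $g=x-y$ we get

$$
\dot x-D\dot z=y-x,\qquad d=H\dot x-c(x-y),\qquad \dot z=D\dot z-PH\dot x .
$$

Hence $\hat y=x+\dot x$, $\hat z=z+\dot z$ and $\hat v=v+d$ solve (8).

A general $V$ is a limit of such Jacobians. Along a subsequence, the corresponding matrices $H,D$ converge to admissible ones at $(x(v),z(v))$. The limiting system is nonsingular, so the solutions converge too. □

### 3.2 Summability of the semismoothness errors

**Lemma 3** *Let $F:\mathbb R^n\times\Xi\to\mathbb R^n$ be definable and $1$-Lipschitz in its first argument. There is $\Lambda$ such that, for all $\xi\in\Xi$ and $\bar u\in\mathbb R^n$, with $F=F(\cdot,\xi)$, the function*

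$$
\Theta(\tau)=\tfrac14\sup\big\{|F(u)-F(\bar u)-A(u-\bar u)|^2:\ |u-\bar u|^2\le\tau,\ A\in\partial F(u)\big\}
$$

*is a $\Lambda$-modulus.*

*Proof* Clearly $\Theta$ is nondecreasing and $\Theta(\tau)\le\tau$. For $s>0$ let

$$
\theta(s)=\max\Big\{\Big|\frac{F(\bar u+sd)-F(\bar u)}s-Ad\Big|:\ |d|=1,\ A\in\partial F(\bar u+sd)\Big\}\le2 .
$$

By (D1), a maximizing direction $d(s)$ can be chosen definably in $(s,\bar u,\xi)$. Put $\psi(s)=(F(\bar u+sd(s))-F(\bar u))/s$. By (D2), after at most $J$ points are removed, $\theta$ and all components of $d$ and $\psi$ are $C^1$ and monotone on each remaining interval. The number $J$ is independent of $(\bar u,\xi)$.

By (D3), for almost every $s$ and every $A\in\partial F(\bar u+sd(s))$,

$$
\psi'(s)=\frac{Ad(s)-\psi(s)}s+Ad'(s).
$$

Thus $\theta(s)/s\le|\psi'(s)|+|d'(s)|$ almost everywhere. The components of $\psi$ and $d$ lie in $[-1,1]$, so

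$$
\int_0^\infty\theta(s)\,\frac{ds}s\le4n(J+1).
$$

For $j\in\mathbb Z$ let $\theta_j$ be the supremum of $\theta$ on $[2^j,2^{j+1}]$. With at most $4J$ exceptions, $\theta$ is monotone on $[2^{j-1},2^{j+2}]$, and then $\theta\ge\theta_j$ on one of the two neighboring dyadic intervals. Consequently

$$
\sum_j\theta_j\le\Lambda_0:=8J+\frac{8n(J+1)}{\ln2}.
$$

If $2^j\le\sqrt\tau<2^{j+1}$, then

$$
\frac{\Theta(\tau)}\tau\le\sup_{i\le j}4^{i-j}\theta_i^2\le2\sum_{i\le j}4^{i-j}\theta_i .
$$

The terms of a sequence with $\tau_{k+1}\le\tau_k/4$ have distinct indices $j$. Summing over them shows that $\Lambda=3\Lambda_0$ works. □

**Proposition 3** *Under Assumption 2 or 3 there is $\Lambda$, independent of the scenario model, with the following property. Each scenario $\omega$ has a $\Lambda$-modulus $\Theta=\Theta_\omega$ such that*

$$
|\alpha|^2+|\beta|^2\le4T\,\Theta(\Delta(x,z))\tag{11}
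$$

*for all $(x,z)$ and all admissible $H,D$. Under Assumption 3 one can take $\Lambda=2TN$, with each $\Theta_\omega$ taking at most $TN$ values.*

*Proof* Under Assumption 2, apply Lemma 3 to $\nabla f$ at $y^*(\omega)$ and to each $\pi_t$ at $z_t^*(\omega)$. The average of these $T$ moduli satisfies (11).

Under Assumption 3, let $F$ be one of these $T$ maps and $\bar u$ its base point. The space is covered by at most $N$ full-dimensional polyhedra $X_i$ on which $F$ is affine, with linear part $A_i$ of norm at most $1$. Also $\partial F(u)\subseteq\operatorname{conv}\{A_i:u\in X_i\}$. The vector $F(u)-F(\bar u)-A_i(u-\bar u)$ is constant on $X_i$. Its norm is therefore at most $2d_i$, where $d_i=\operatorname{dist}(\bar u,X_i)$, and $d_i\le|u-\bar u|$ for $u\in X_i$.

Collect these distances for all $T$ maps. There are at most $TN$ of them, and they include $0$. The function $\Theta(\tau)=\max\{d_i^2:d_i^2\le\tau\}$ satisfies (11). Each $d_i$ contributes at most $1+\frac14+\frac1{16}+\dots<2$ to the sum in Definition 1. □

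### 3.3 A Gronwall lemma on the scenario tree

Let $\exp_j$ denote the $j$-fold iterated exponential.

**Lemma 4** *Let $A,G\ge1$ be constants. Let $a_k,Y_k$, $k\ge0$, be nonnegative random variables with $\sum_ka_k\le A$. Put*

$$
M_{t,k}=1+\sum_{s=1}^t\max_{i<k}\mathbb E_s(a_iY_i),
$$

*an empty maximum being $0$. If $Y_k\le GM_{j,k}$ for all $k$, then $Y_k\le\exp_j(2AG)$ for all $k$.*

*Proof* We use induction on $j$. For $j=0$ the claim holds because $M_{0,k}=1$. Let $j\ge1$. As $M_{j,i}$ is $\mathcal G_j$-measurable, $\mathbb E_j(a_iY_i)\le G\,(\mathbb E_ja_i)M_{j,i}$. Hence

$$
M_{j,k}\le M_{j-1,k}+G\sum_{i<k}(\mathbb E_ja_i)M_{j,i}.
$$

The sequence $M_{j-1,k}$ is nondecreasing in $k$, and $\sum_i\mathbb E_ja_i\le A$. The discrete Gronwall inequality, applied in each scenario, gives $M_{j,k}\le\exp(AG)M_{j-1,k}$. The hypothesis thus holds for $j-1$ with $G'=G\exp(AG)$. Since $2s\le\exp(s)$ for all real $s$, we have $2AG'\le\exp(2AG)$, which completes the induction. □

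**Proposition 4** *Let $j\in\{T-1,T\}$, let each $\Theta_\omega$ be a $\Lambda$-modulus, and let $\Delta_k\ge0$ be random variables with*

$$
\Delta_{k+1}\le W_{k+1}:=\frac1{8T}\,S_j\Theta(\Delta_k),\qquad k\ge0.\tag{12}
$$

*Then the following hold for all $k\ge1$.*

(a) *$W_k\le\big(6\Lambda/\ell_{j-1}(k)\big)^k\max_\omega\Delta_0$.*

(b) *If $j=T$ and each $\Theta_\omega$ takes at most $\nu$ values, then $W_k\le\big(4\cdot3^\nu\Lambda/\ell_{T-2}(k)\big)^{k/\nu}\max_\omega\Delta_0$.*

*Proof* The errors $\Delta_k(\omega)$ need not decrease, so we pass to a majorant. Let $U_0=\max_\omega\Delta_0$, which we may assume positive, and let $U_{k+1}=(8T)^{-1}S_j\Theta(U_k)$. Monotonicity gives $\Delta_k\le W_k\le U_k$ for $k\ge1$.

We have $S_jU_k\le2TU_k$, trivially for $k=0$ and by (6) for $k\ge1$. Since $\Theta(\tau)\le\tau$, it follows that $U_{k+1}\le U_k/4$ in every scenario. For $\lambda\ge1$ put

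$$
Y_k=\frac{\lambda^kU_k}{U_0},\qquad a_k=\frac{\lambda\,\Theta(U_k)}{8T\,U_k},
$$

with $a_k=0$ where $U_k=0$. Then $\sum_ka_k\le\lambda\Lambda$, $Y_0=1$ and $Y_{k+1}=S_j(a_kY_k)$.

(a) We have $Y_k\le M_{j,k}$, so Lemma 4 gives $U_k\le\lambda^{-k}\exp_j(2\Lambda\lambda)U_0$. Choose $\lambda=\ell_{j-1}(k)/(2\Lambda)$ if this number is at least $1$. Then $\exp_j(2\Lambda\lambda)=\exp(k)$, and the bound follows. Otherwise it follows from $U_k\le U_0$.

(b) Fix a scenario, and call the step $k\to k+1$ *special* if $\Theta(U_k)>S_{T-1}\Theta(U_k)$ there. At a special step,

$$
\Theta(U_{k+1})\le U_{k+1}<\frac{2\,\Theta(U_k)}{8T}<\Theta(U_k).
$$

The sequence $\Theta(U_k)$ is nonincreasing, so there are at most $\nu-1$ special steps. Each of them satisfies $Y_{k+1}\le\lambda Y_k$. Every other step satisfies $Y_{k+1}\le2S_{T-1}(a_kY_k)\le2M_{T-1,k+1}$. Therefore $Y_k\le2\lambda^{\nu-1}M_{T-1,k}$ for all $k$.

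Lemma 4 now gives $U_k\le\lambda^{-k}\exp_{T-1}(4\Lambda\lambda^\nu)U_0$. Choose $\lambda^\nu=\ell_{T-2}(k)/(4\Lambda)$ and conclude as in (a). □

### 3.4 Rates of convergence

**Theorem 1** *Let Assumption 1 hold, normalized so that $L=1$. There is $c_0$, depending only on $T$ and $\mu$, such that for $c\ge c_0$ the iterates (4) satisfy the following bounds. They hold for every scenario model, every $v^0$, every choice of the $V_k$ and every $k\ge1$.*

(a) *Under Assumption 2,*

$$
\|v^k-v^*\|_\infty\le\Big(\frac C{\ell_{T-1}(k)}\Big)^{k/2}\|v^0-v^*\|_\infty ,
$$

*where $C$ depends only on $T$, $\mu$ and the families $f,r_1,\dots,r_{T-1}$.*

(b) *Under Assumption 3,*

$$
\|v^k-v^*\|_\infty\le\Big(\frac C{\ell_{T-2}(k)}\Big)^{k/(2TN)}\|v^0-v^*\|_\infty ,
$$

*where $C$ depends only on $T$, $\mu$ and $N$.*

*Proof* Let $c\ge1$ and $\Delta_k=\Delta(x(v^k),z(v^k))$. By Proposition 1, Lemma 2, (10) and (11),

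$$
\Delta_k\le C_1c^{-2}S_T|v^k-v^*|^2,\qquad |v^{k+1}-v^*|^2\le C_1S_T\Theta(\Delta_k),
$$

where $C_1\ge1$ depends only on $T$ and $\mu$. By (6), inequality (12) holds with $j=T$ whenever $c\ge c_0:=4TC_1$. Moreover, $\Delta_0\le TC_1\|v^0-v^*\|_\infty^2$ and $|v^k-v^*|^2\le8TC_1W_k$. Apply Proposition 4, with $\nu=TN$ in case (b), and absorb the constant factors into $C$. □

Evaluating $g$ requires the solution of the coupled system (7). In the proof, this step serves only to reduce the error by a fixed factor before linearization. A fixed number $m$ of proximal gradient steps can do the same.

**Decomposed Newton method.** Given $y^k\in\mathcal N$:

1. Apply the map $y\mapsto\pi(y-P\nabla f(y))$ to $y^k$ a total of $m$ times. Call the result $x^k$, and put $z^k=x^k-P\nabla f(x^k)$.
2. Solve (8) at $(x^k,z^k)$ with any admissible $H,D$, and put $y^{k+1}=\hat y$.

One iteration evaluates each scenario cost at $m+1$ points and solves one linear system with the block structure of the tree.

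**Theorem 2** *Let Assumption 1 hold with $L=1$, together with Assumption 2 or 3. There is $m_0$, depending only on $T$ and $\mu$, such that for $m\ge m_0$ the decomposed Newton method satisfies*

$$
\|y^k-y^*\|_\infty\le\Big(\frac C{\ell_{T-2}(k)}\Big)^{k/2}\|y^0-y^*\|_\infty,\qquad k\ge1,
$$

*for every scenario model and every $y^0\in\mathcal N$. The constant $C$ depends on the same quantities as in Theorem 1.*

*Proof* Consider one proximal gradient step, with errors $e$ before and $e^+$ after it. The map $I-\nabla f$ is $(1-\mu)$-Lipschitz and each $\pi_t$ is $1$-Lipschitz. Hence $|e_t^+|\le|\mathbb E_td_t|$ for some $d\in\mathcal L$ with $|d|\le(1-\mu)|e|$. The quantities $b_t=\mathbb E_t|e_{\ge t}|^2$ satisfy $|e_t|^2\le b_t\le S_{T-1}|e|^2$ and

$$
b_t^+\le\mathbb E_t|d|^2\le(1-\mu)^2(b_1+\dots+b_t).
$$

By induction, after $m$ steps $b_t$ is at most $(1-\mu)^{2m}\binom{m+t-1}{t-1}S_{T-1}|y^k-y^*|^2$. Also $|z^k-z^*|^2\le S_{T-1}|x^k-y^*|^2$. With (6) we obtain

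$$
\Delta_k:=\Delta(x^k,z^k)\le\epsilon_m\,S_{T-1}|y^k-y^*|^2,
$$

where $\epsilon_m$ depends only on $m,T,\mu$ and tends to $0$ as $m\to\infty$.

By (10) and (11), $|y^{k+1}-y^*|^2\le C_1S_{T-1}\Theta(\Delta_k)$, with $C_1$ depending only on $T$ and $\mu$. So (12) holds with $j=T-1$ for large $m$, and $|y^k-y^*|^2\le8TC_1W_k$. Proposition 4(a) gives the assertion. □

**Corollary 1** *Uniformly over scenario models, the error is reduced by the factor $\varepsilon$ after $O(\ell_1(1/\varepsilon)/\ell_T(1/\varepsilon))$ iterations under the hypotheses of Theorem 1(b) or Theorem 2. Under those of Theorem 1(a), $O(\ell_1(1/\varepsilon)/\ell_{T+1}(1/\varepsilon))$ iterations suffice.*

*Proof* Each bound has the form $(C/\ell_j(k))^{ak}$ with $a>0$. Put $s=\ell_1(1/\varepsilon)$ and $k=\lceil4s/(a\ell_{j+1}(s))\rceil$. For large $s$ we have $k\ge\sqrt s$, and hence $\ln(\ell_j(k)/C)\ge\ell_{j+1}(s)/4$. The bound is then at most $\exp(-s)=\varepsilon$. Finally, $\ell_{j+1}(s)=\ell_{j+2}(1/\varepsilon)$. □

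## 4 Optimality of the rate

We now show that the iterated logarithm is unavoidable. In this section $h=T-1$, $n_t=1$ and $r_t=0$, and we do not normalize $L$.

**Definition 2** A *$Q$-local method* knows the scenario tree, the probabilities and the family $f$, but not the parameters $\xi_T(\omega)$. In each round it chooses at most $Q$ points for every scenario, measurably in terms of earlier answers and a random seed. It receives the germ of that scenario's cost at each point, and hence its value and all its generalized derivatives there. At the end it outputs an estimate of the first-stage decision $y_1^*$.

Computation between rounds is unrestricted. The decomposed Newton method is $1$-local, with $m+1$ rounds per iteration.

Let $|\cdot|_1$ and $|\cdot|_\infty$ be the usual norms on $\mathbb R^h$, and let $\mathbf 1=(1,\dots,1)$.

**Lemma 5** *There is a function $B:\mathbb R^h\to\mathbb R$ with piecewise affine, $12h$-Lipschitz gradient, such that $\nabla B(u)=\mathbf 1$ for $|u|_1<1/6$ and $B(u)=0$ for $|u|_1>7/6$.*

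*Proof* Consider $\psi_1(u)=\max\{2|u|_1,\,1+\langle\mathbf 1,u\rangle\}$ and $\psi_2(u)=\max\{2|u|_1,\,1\}$. They coincide for $|u|_1\ge1$. For $|u|_1\le1/3$ they are affine, with gradients $\mathbf 1$ and $0$. Put

$$
B_i(u)=\min_{u'}\{\psi_i(u')+6h|u'-u|^2\},\qquad B=B_1-B_2 .
$$

Each $\nabla B_i$ is piecewise affine [19, Proposition 12.30], with Jacobians between $0$ and $12hI$. Subgradients of $\psi_i$ have entries in $[-2,2]$, so the minimizer satisfies $|u'-u|_1\le1/6$. The stated properties follow. □

For $0<\delta\le1/(48h)$ and $\xi=(a,\rho,\sigma)\in\mathbb R^h\times(0,1]\times[0,1]$, define

$$
f(x,\xi)=\tfrac12|x|^2-\delta\sigma\rho^2B\Big(\frac{x-a}\rho\Big).\tag{13}
$$

This family is semialgebraic. It satisfies Assumption 1 with $\mu=1-12h\delta$ and $L=1+12h\delta$, and Assumption 3 with $N$ depending only on $T$. In particular, $L/\mu$ can be arbitrarily close to $1$. Near any point with $|x-a|_\infty\le2\delta\rho$, the gradient is $x-\delta\sigma\rho\mathbf 1$. Near any point with $|x-a|_\infty>2\rho$, the function is $\frac12|x|^2$.

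**Theorem 3** *Fix $T\ge2$, the family (13), $Q\ge1$ and $c>0$. There is $\kappa>0$ such that the following hold for all sufficiently small $\varepsilon$, with $k_\varepsilon=\kappa\,\ell_1(1/\varepsilon)/\ell_T(1/\varepsilon)$.*

(a) *For every $Q$-local method using at most $k_\varepsilon$ rounds, there is a scenario model with $\|y^*\|_\infty\le1$ on which its error exceeds $\varepsilon$ with probability greater than $1/2$.*

(b) *There is a scenario model on which the iterates (4) from $v^0=0$ satisfy $\|v^k-v^*\|_\infty>\varepsilon\|v^0-v^*\|_\infty$ for all $k\le k_\varepsilon$.*

*Proof* We construct one collection of scenario models and use it for both parts.

*Step 1: the tree.* Let $K\ge2$ be a power of two, and let $\Omega=\{1,\dots,K\}$ with equal probabilities. Put $K_1=K$ and $K_T=1$. For $1\le t<h$, let $K_{t+1}$ be the least power of two not smaller than $\max\{1,\log_2K_t\}$. Then $K_{t+1}$ divides $K_t$. Let $\mathcal G_t$ be the partition into consecutive blocks of length $K_t$.

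For $i<k\le K$, let $t(i,k)$ be the last stage at which $i$ and $k$ share a block. Put also $t(i,K+1)=1$. With $\gamma=\delta/(256Q(1+c))$, define

$$
\rho_1=1,\qquad \rho_{k+1}=\frac{\gamma\rho_k}{K_{t(k,k+1)}},\quad 1\le k\le K .
$$

Between $i$ and $k$ there is a consecutive pair $l,l+1$ with $t(l,l+1)=t(i,k)$. Therefore

$$
\rho_k\le\gamma^{k-i}\rho_i/K_{t(i,k)},\qquad i<k\le K+1.\tag{14}
$$

The equality $t(k,k+1)=t$ requires $k$ to be a multiple of $K_{t+1}$. Also $K_t=O(\ell_{t-1}(K))$ for $t\le h$, by induction. Hence

$$
\log_2\frac1{\rho_{K+1}}\le K\log_2\frac1\gamma+\sum_{t=1}^h\frac K{K_{t+1}}\log_2K_t\le K\Big(\log_2\frac1\gamma+h+\log_2K_h\Big)\le C_2K\,\ell_{T-1}(K),
$$

with $C_2\ge1$ depending only on $T$ and $\gamma$.

Choose $K$ as the largest power of two not exceeding $\ell_1(1/\varepsilon)/(C_2\ell_T(1/\varepsilon))$. Then $\ell_{T-1}(K)\le\ell_T(1/\varepsilon)$, and so $\rho_{K+1}\ge\varepsilon$. With $\kappa=1/(4C_2)$ we have $k_\varepsilon<K/2$.

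*Step 2: the costs.* Let $\sigma_1,\dots,\sigma_K\in[0,1]$. Let $b^k\in\mathcal L$ equal $\delta\sigma_k\rho_k\mathbf 1$ in scenario $k$ and $0$ elsewhere. Put

$$
\bar y^j=P(b^1+\dots+b^j),\qquad a_k=\bar y^{k-1}(k),\qquad \xi_T(k)=(a_k,\rho_k,\sigma_k).
$$

The cost of scenario $k$ depends only on $\sigma_1,\dots,\sigma_k$. Since

$$
|\bar y^K(k)-a_k|_\infty\le\delta\sum_{l\ge k}\rho_l\le2\delta\rho_k,
$$

we have $\nabla f(\bar y^K)=\bar y^K-\sum_kb^k$, and so $P\nabla f(\bar y^K)=0$. Thus $y^*=\bar y^K$, and $\|y^*\|_\infty\le\delta\sqrt h\le1$.

Put $a_{K+1}=y_1^*$, regarded as a vector with a single coordinate. For $i<k\le K+1$, coordinate $t(i,k)$ of $a_k$ is a linear function of $\sigma_1,\dots,\sigma_{k-1}$ with nonnegative coefficients. By (14), the coefficient of $\sigma_i$ is

$$
\delta\rho_i/K_{t(i,k)}\ge\delta\gamma^{-(k-i)}\rho_k.\tag{15}
$$

*Step 3: proof of (a).* Let the $\sigma_k$ be independent and uniform on $[0,1]$, and fix the seed of the method. We may assume that it uses $R-1$ rounds, where $R=K/2$. We treat its output as a query with index $K+1$ in round $R$.

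Say that a query $x$ with index $k$ *hits* $k$ if $|x-a_k|_\infty\le2\rho_k$. A query to a scenario that does not hit receives the germ of $\frac12|x|^2$. Put $J_0=0$, and let $J_s$ be the maximum of $J_{s-1}+1$ and the indices hit in round $s$. An output with error at most $\varepsilon$ forces $J_R>K$.

Fix integers $0=j_0<j_1<\dots<j_R$. Consider a simulated run in which round $s$ is answered with the true costs for $k\le j_s$, and with $\frac12|x|^2$ for $k>j_s$. Its queries in round $s$ depend only on the $\sigma_l$ with $l\le j_{s-1}$. On the event that $J_s=j_s$ for all $s$, the simulated and actual runs coincide. On that event, round $s$ must hit $j_s$ whenever $j_s\ge j_{s-1}+2$.

For such $s$, put $i=j_{s-1}+1$. The event that the simulated round $s$ hits $j_s$ depends only on the $\sigma_l$ with $l<j_s$. By (15), its conditional probability given all $\sigma_l$ with $l\ne i$ is at most

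$$
Q\cdot\frac{4\gamma^{\,j_s-i}}\delta\le64^{-(j_s-j_{s-1}-1)}.
$$

The same bound therefore holds conditionally on the $\sigma_l$ with $l\le j_{s-1}$. Multiplying these bounds gives

$$
\Pr(J_s=j_s\text{ for all }s)\le64^{-(j_R-R)},
$$

which is at most $8^{-j_R}$ when $j_R>K$. There are at most $2^j$ sequences with $j_R=j$. The probability of success is thus at most $\sum_{j>K}4^{-j}<1/2$. Averaging over the seed and using Fubini's theorem, we find one choice of $\sigma$ that proves (a).

*Step 4: proof of (b).* Take all $\sigma_k=1$. For $0\le j\le K$, consider the quadratic program with costs $\frac12|x|^2-\langle b^1+\dots+b^j,x\rangle$. Its regularized dual $\eta_j$ is a strongly convex quadratic, with minimizer

$$
\bar v^j=\bar y^j-(b^1+\dots+b^j).
$$

For $j\ge1$, substitution shows that system (7) for this program at $v=\bar v^{j-1}$ is solved by

$$
y=\bar y^j,\qquad x=\bar y^{j-1}+\frac{cPb^j+b^j}{1+c}.
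$$

For $k\le j$ we have $|x(k)-a_k|_\infty\le2\delta\rho_k$. For $k>j$, coordinate $t(j,k)$ of $a_k-x(k)$ is, by (15), at least

$$
\frac{\delta\rho_j}{(1+c)K_{t(j,k)}}\ge\frac{\delta\rho_k}{(1+c)\gamma}>2\rho_k .
$$

So in every scenario, the true cost and the quadratic cost have the same gradient near $x(k)$. By continuity and the uniqueness of solutions of (7), $g=\nabla\eta_j$ near $\bar v^{j-1}$. The Newton step from $\bar v^{j-1}$ therefore leads to $\bar v^j$. Thus $v^j=\bar v^j$ for $j\le K$, and $v^*=\bar v^K$.

For $1\le j<K$, the first coordinate of $v^*-v^j$ in scenario $1$ equals

$$
\frac\delta K\sum_{l=j+1}^K\rho_l\ge\frac{\delta\rho_K}K>\rho_{K+1}\ge\varepsilon .
$$

Since $0<\|v^0-v^*\|_\infty\le\delta\sqrt h\le1$, assertion (b) follows. □

**Remark 1** Assumption 1 alone gives no uniform superlinear rate. Take $h=1$, a single scenario and $\rho_{k+1}=\gamma\rho_k$, and subtract all $K$ perturbations from the same quadratic. Each perturbation is supported where the earlier ones are affine, so Assumption 1 still holds. Step 3 then gives a lower bound of order $\ell_1(1/\varepsilon)$.

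## 5 Conclusion

For program (1) with strongly convex costs, Lipschitz gradients and definable data, Newton's method on the Moreau–Yosida regularization with large $c$ converges R-superlinearly, uniformly over all finite scenario models. The worst-case number of rounds for local methods over these families has exact order $\ell_1(1/\varepsilon)/\ell_T(1/\varepsilon)$. The decomposed Newton method attains this order, and so does (4) for piecewise linear-quadratic data with a bounded number of pieces. In particular, semismoothness and BD-regularity cannot give a convergence order greater than one with constants independent of the scenario model.

Three questions remain. For general definable data, our upper and lower bounds for (4) differ by one iteration of the logarithm. The threshold $c_0$ obtained here grows exponentially with $T$, and we do not know whether it must. Finally, the analysis does not cover general hard constraints that link intermediate stages.

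## References

1. Alphonse, A., Dvurechensky, P., Papadopoulos, I.P.A., Sirotenko, C.: LeAP-SSN: a semismooth Newton method with global convergence rates. arXiv:2508.16468 (2025)
2. Alphonse, A., Dvurechensky, P., Sirotenko, C.: Skip the Hessian, keep the rates: globalized semismooth Newton with lazy Hessian updates. arXiv:2602.08069 (2026)
3. Bolte, J., Daniilidis, A., Lewis, A.: Tame functions are semismooth. Math. Program. **117**, 5–19 (2009)
4. Cheeger, J.: Quantitative differentiation: a general formulation. Commun. Pure Appl. Math. **65**, 1641–1670 (2012)
5. Chen, X., Qi, L., Womersley, R.S.: Newton's method for quadratic stochastic programs with recourse. J. Comput. Appl. Math. **60**, 29–46 (1995)
6. Clarke, F.H.: Optimization and Nonsmooth Analysis. Wiley, New York (1983)
7. Davis, D., Drusvyatskiy, D., Kakade, S., Lee, J.D.: Stochastic subgradient method converges on tame functions. Found. Comput. Math. **20**, 119–154 (2020)
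8. van den Dries, L.: Tame Topology and O-minimal Structures. Cambridge University Press, Cambridge (1998)
9. Fukushima, M., Qi, L.: A globally and superlinearly convergent algorithm for nonsmooth convex minimization. SIAM J. Optim. **6**, 1106–1120 (1996)
10. Hintermüller, M., Ito, K., Kunisch, K.: The primal-dual active set strategy as a semismooth Newton method. SIAM J. Optim. **13**, 865–888 (2002)
11. Hintermüller, M., Ulbrich, M.: A mesh-independence result for semismooth Newton methods. Math. Program. **101**, 151–184 (2004)
12. Meng, F.: Moreau–Yosida regularization of Lagrangian-dual functions for a class of convex optimization problems. J. Glob. Optim. **44**, 375–394 (2009)
13. Meng, F., Zhao, G., Goh, M., De Souza, R.: Lagrangian-dual functions and Moreau–Yosida regularization. SIAM J. Optim. **19**, 39–61 (2008)
14. Nemirovski, A.S., Yudin, D.B.: Problem Complexity and Method Efficiency in Optimization. Wiley, New York (1983)
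15. Qi, L.: Convergence analysis of some algorithms for solving nonsmooth equations. Math. Oper. Res. **18**, 227–244 (1993)
16. Qi, L., Shapiro, A., Ling, C.: Differentiability and semismoothness properties of integral functions and their applications. Math. Program. **102**, 223–248 (2005)
17. Qi, L., Sun, J.: A nonsmooth version of Newton's method. Math. Program. **58**, 353–367 (1993)
18. Rockafellar, R.T., Wets, R.J.-B.: A Lagrangian finite generation technique for solving linear-quadratic problems in stochastic programming. Math. Program. Stud. **28**, 63–93 (1986)
19. Rockafellar, R.T., Wets, R.J.-B.: Variational Analysis. Springer, Berlin (1998)
20. Rodomanov, A., Nesterov, Yu.: Rates of superlinear convergence for classical quasi-Newton methods. Math. Program. **194**, 159–190 (2022)
21. Ulbrich, M.: Semismooth Newton methods for operator equations in function spaces. SIAM J. Optim. **13**, 805–841 (2002)
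22. Zhao, G.: A Lagrangian dual method with self-concordant barriers for multi-stage stochastic convex programming. Math. Program. **102**, 1–24 (2005)
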